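# A Short Proof of the $O(1/k^2)$ Complexity of the Inexact ABCD Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Toh and Yang proved an $O(1/k^2)$ bound for an inexact accelerated block coordinate gradient descent (ABCGD) method, which underlies their ABCD solver for least squares semidefinite programming. Their proof rests on a Danskin-type theorem and on the complexity theorem for the inexact accelerated proximal gradient method. We give a direct proof of about one page that uses neither result and needs no Gronwall-type lemma. It shows that the square root of a single energy grows in each iteration by at most a fixed multiple of the current tolerance. The resulting bound is slightly smaller and the hypotheses are weaker. The same argument gives the asserted bound for the full objective under the standard choice of the majorizing operator. For other admissible choices we show that this second assertion can fail, and we prove it with a corrected constant.

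**Keywords:** Accelerated block coordinate descent, inexact subproblems, symmetric Gauss-Seidel, least squares SDP.

**AMS subject classifications.** 90C25, 90C22, 65K05.

## 1 Introduction

Write $\mathcal S^n_+$ for the cone of positive semidefinite matrices of order $n$. Given linear maps $\mathcal A_E,\mathcal A_I$, nonempty closed convex sets $\mathcal P,\mathcal K$ and data $G,c,b_E$, the least squares semidefinite programming problem is

$$
(\mathbf P)\quad \min\Big\{\tfrac12\|X-G\|^2+\tfrac12\|w-c\|^2 \ \Big|\ \mathcal A_EX=b_E,\ \mathcal A_IX=w,\ X\in\mathcal S^n_+\cap\mathcal P,\ w\in\mathcal K\Big\}.
$$

With $\iota$ and $\sigma$ denoting indicator and support functions, its dual is, up to a constant,

$$
\begin{aligned}
(\mathbf D)\quad \min\ \ &\sigma_{\mathcal P}(-Z)+\sigma_{\mathcal K}(-v)+\iota_{\mathcal S^n_+}(S)-\langle b_E,y_E\rangle\\
&+\tfrac12\|\mathcal A_E^*y_E+\mathcal A_I^*y_I+S+Z+G\|^2+\tfrac12\|c+v-y_I\|^2 .
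\end{aligned}
$$

Only the blocks $(Z,v)$ and $S$ carry nonsmooth terms. Hence $(\mathbf D)$ is an instance of

$$
\min\ \bar F(x_0,x):=\varphi(x_0)+p(x_1)+\phi(x_0,x),\qquad x=(x_1,\dots,x_s),\tag{1}
$$

where $x_0\in\mathcal X_0$ and $x\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_s$. Here $\varphi$ and $p$ are closed proper convex functions, and $\phi$ is finite and jointly convex.

The inexact ABCGD method of Sun, Toh and Yang [14] solves (1) by repeating three operations: a minimization in $x_0$, an inexact symmetric Gauss-Seidel (sGS) cycle in $x$, and an extrapolation. Put $F(x):=\inf_{x_0}\bar F(x_0,x)$. Their main theorem [14, Theorem 3.1] states that

$$
0\le F(x^k)-F(x^*)\le\frac{4}{(k+1)^2}\Big(\Big(\sqrt\tau+\beta\sum_{j\le k}\epsilon_j\Big)^2+2\beta^2\sum_{j\le k}\epsilon_j^2\Big),\tag{2}
$$

where the $\epsilon_j$ are the tolerances and $\tau,\beta$ are explicit constants, recalled below. It also asserts the same bound for $\bar F(x_0^k,x^k)-\bar F(x_0^*,x^*)$.

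The proof in [14] eliminates $x_0$ by a Danskin-type theorem and estimates the sGS error. It then invokes the theorem of Jiang, Sun and Toh [6] on the inexact accelerated proximal gradient (APG) method. In the usual analyses of inexact APG, such as [1, 6, 12, 13], the perturbed energy inequalities are first summed. The sum involves the unknown distances of all earlier auxiliary iterates from a solution, and a separate argument of Gronwall-Bihari type is needed to control them.

Several related results are known. Qin and Goldfarb [10] and Chambolle and Pock [3] accelerated two-block methods with exact subproblems. Li, Sun and Toh [7] treated inexact sGS cycles for composite quadratic problems without the block $x_0$. Cui, Sun and Toh [4] analyzed an inexact two-block method without Danskin's theorem. They compare the iterates with a second sequence of exact subproblem solutions, and their bound is stated with an unspecified constant.

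The purpose of this note is to prove (2) directly. There are three simplifications.

1. Joint convexity makes Danskin's theorem unnecessary, together with its uniqueness, continuity and boundedness hypotheses.
2. Each error is absorbed in the iteration in which it occurs. The square root $r_k$ of the energy satisfies $r_k\le r_{k-1}+\beta\epsilon_k$. No implicit inequality for partial sums arises, and the last term of (2) disappears.
3. The energy contains the value of the quadratic model rather than that of $F$. One estimate therefore bounds both $F(x^k)$ and $\bar F(x_0^k,x^k)$.

The third point also closes a gap. In [14] the bound for $\bar F$ is stated as a consequence of (2), but $\bar F(x_0^k,x^k)\ge F(x^k)$, so it needs its own proof. We prove it for the standard majorizing operator, which covers both algorithms for $(\mathbf D)$ in [14]. For an arbitrary operator admitted there it is false, and we give a counterexample and a corrected bound.

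The tools themselves are known. The energy is a variant of that of Beck and Teboulle [2], and the comparison point is the one used in [3, 4, 15]. Two-sided bounds on a model are the basis of Mairal's surrogate analysis [8]. Passing to the square root of an energy is the classical idea behind the Gronwall-Bihari lemma, and we apply it before summing instead of after. A bound in the form of a perfect square already appears in [13].

Section 2 contains two short lemmas, and Section 3 proves the theorem. Section 4, which the proof does not need, returns to $(\mathbf D)$. Section 5 concludes.

**Notation.** All spaces are finite dimensional and Euclidean. For a self-adjoint $\mathcal M\succeq0$ we set $\|x\|_{\mathcal M}^2=\langle x,\mathcal Mx\rangle$. We call $\mathcal M$ a *curvature bound* for a differentiable function $\psi$ if

$$
\psi(x)\le\psi(y)+\langle\nabla\psi(y),x-y\rangle+\tfrac12\|x-y\|_{\mathcal M}^2\qquad\forall\,x,y.
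$$

## 2 Preliminaries

### 2.1 Elimination of the block $x_0$

Let $f(x):=\inf_{x_0}\{\varphi(x_0)+\phi(x_0,x)\}$, so that $F(x)=p(x_1)+f(x)$. The following assumption is in force throughout.

**Assumption A.** The infimum defining $f(x)$ is attained for every $x$. There is an operator $\Sigma\succeq0$ such that, for every $x_0\in\operatorname{dom}\varphi$, the function $\phi(x_0,\cdot)$ is differentiable with curvature bound $\Sigma$.

The next lemma is an elementary case of the subgradient rule for marginal functions (cf. [11, Theorem 10.13]).

**Lemma 2.1.** *Let $x_0$ attain the infimum defining $f(y)$, and let $g=\nabla_x\phi(x_0,y)$. Then for all $x\in\mathcal X$,*

$$
f(y)+\langle g,x-y\rangle\ \le\ f(x)\ \le\ \varphi(x_0)+\phi(x_0,x)\ \le\ f(y)+\langle g,x-y\rangle+\tfrac12\|x-y\|_\Sigma^2.\tag{3}
$$

*In particular, $f$ is differentiable, $\nabla f(y)=g$, and $\Sigma$ is a curvature bound for $f$.*

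*Proof.* The second inequality holds by the definition of $f$, and the third by Assumption A. The function $f$ is finite, and it is convex because it is a partial minimum of a convex function. So it has a subgradient $\gamma$ at $y$. The last two inequalities then give $\langle\gamma-g,x-y\rangle\le\frac12\|x-y\|_\Sigma^2$ for all $x$. Taking $x=y+\lambda(\gamma-g)$ with $\lambda\downarrow0$ yields $\gamma=g$, which proves the first inequality. ∎

### 2.2 The symmetric Gauss-Seidel error term

Let $\mathcal Q=\mathcal U^*+\mathcal D+\mathcal U$ be a self-adjoint positive semidefinite operator on $\mathcal X$, where $\mathcal U$ is strictly block upper triangular and $\mathcal D\succ0$ is block diagonal. Following [14], define

$$
\mathcal T=\mathcal U\mathcal D^{-1}\mathcal U^*,\qquad \mathcal H=\mathcal Q+\mathcal T,\qquad \Delta(\hat\delta,\delta)=\delta+\mathcal U\mathcal D^{-1}(\delta-\hat\delta).
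$$

The following estimate and the factorization behind it are from [14, Section 2.2] and [7]. We include the proof.

**Lemma 2.2.** *We have $\mathcal H\succ0$. With $\beta:=2\|\mathcal D^{-1/2}\|+\|\mathcal H^{-1/2}\|$,*

$$
\langle\Delta(\hat\delta,\delta),z\rangle\le\beta\max\{\|\hat\delta\|,\|\delta\|\}\,\|z\|_{\mathcal H}\qquad\forall\,\hat\delta,\delta,z\in\mathcal X.
$$

*Proof.* The block triangular operator $\mathcal B=\mathcal D^{-1/2}(\mathcal D+\mathcal U^*)$ is invertible. Expanding the products gives $\mathcal H=\mathcal B^*\mathcal B$ and $\Delta(\hat\delta,\delta)=\hat\delta+\mathcal B^*\mathcal D^{-1/2}(\delta-\hat\delta)$. Thus $\mathcal H\succ0$, and

$$
\langle\Delta(\hat\delta,\delta),z\rangle=\langle\mathcal H^{-1/2}\hat\delta,\mathcal H^{1/2}z\rangle+\langle\mathcal D^{-1/2}(\delta-\hat\delta),\mathcal Bz\rangle .
$$

Since $\|\mathcal H^{1/2}z\|=\|\mathcal Bz\|=\|z\|_{\mathcal H}$, the Cauchy-Schwarz inequality finishes the proof. ∎

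## 3 Iteration complexity of the inexact ABCGD method

Suppose that (1) has a solution $(x_0^*,x^*)$. Then $F^*:=\bar F(x_0^*,x^*)=F(x^*)=\min F$. Let $\mathcal L$ be any curvature bound for $f$. By Lemma 2.1, the standard choice $\mathcal L=\Sigma$ is always available. Fix $\mathcal Q\succeq\mathcal L$ with positive definite diagonal blocks, and set

$$
h(x,y)=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_{\mathcal Q}^2 .
$$

> **Algorithm ABCGD** ([14, Algorithm 2]). Choose $y^1=x^0\in\operatorname{dom}F$ and tolerances $\epsilon_k\ge0$, and put $t_1=1$. For $k=1,2,\dots$ do the following.
>
> **Step 1.** For error vectors satisfying $\max\{\|\hat\delta^k\|,\|\delta^k\|\}\le\epsilon_k/(\sqrt2\,t_k)$, and with $\Delta^k=\Delta(\hat\delta^k,\delta^k)$, take
> $$x_0^k\in\operatorname*{argmin}_{x_0}\{\varphi(x_0)+\phi(x_0,y^k)\},$$
> $$x^k=\operatorname*{argmin}_x\Big\{p(x_1)+h(x,y^k)+\tfrac12\|x-y^k\|_{\mathcal T}^2-\langle\Delta^k,x\rangle\Big\}.$$
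>
> **Step 2.** Put $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and $y^{k+1}=x^k+\frac{t_k-1}{t_{k+1}}(x^k-x^{k-1})$.

**Theorem 3.1.** *Let $\tau=\frac12\|x^0-x^*\|_{\mathcal H}^2$ and $R_k=\sqrt\tau+\beta\sum_{j=1}^k\epsilon_j$. For every $k\ge1$,*

$$
0\le F(x^k)-F(x^*)\le\frac{4R_k^2}{(k+1)^2}.\tag{4}
$$

*If $\Sigma\preceq\mathcal H$, and in particular if $\mathcal L=\Sigma$, then also*

$$
0\le\bar F(x_0^k,x^k)-\bar F(x_0^*,x^*)\le\frac{4R_k^2}{(k+1)^2}.\tag{5}
$$

*Proof.* The lower bounds hold by optimality. For the upper bounds, consider the model

$$
m_k(x):=p(x_1)+f(y^k)+\langle\nabla f(y^k),x-y^k\rangle+\tfrac12\|x-y^k\|_{\mathcal H}^2 .
$$

The relation $\mathcal L\preceq\mathcal H$ and the first inequality of (3) give, respectively,

$$
F(x)\le m_k(x)\le F(x)+\tfrac12\|x-y^k\|_{\mathcal H}^2\qquad\forall\,x.\tag{6}
$$

The point $x^k$ minimizes $m_k-\langle\Delta^k,\cdot\rangle$, which is strongly convex with modulus $1$ in the norm $\|\cdot\|_{\mathcal H}$. Hence, for every $u\in\mathcal X$,

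$$
\begin{aligned}
m_k(x^k)+\tfrac12\|x^k-u\|_{\mathcal H}^2&\le m_k(u)+\langle\Delta^k,x^k-u\rangle\\
&\le F(u)+\tfrac12\|y^k-u\|_{\mathcal H}^2+\langle\Delta^k,x^k-u\rangle .
\end{aligned}\tag{7}
$$

Put $t_0=0$, $z^0=x^0-x^*$ and $r_0=\sqrt\tau$. For $k\ge1$ put

$$
z^k=x^k+(t_k-1)(x^k-x^{k-1})-x^*,\qquad r_k=\Big(t_k^2\big(m_k(x^k)-F^*\big)+\tfrac12\|z^k\|_{\mathcal H}^2\Big)^{1/2}.
$$

Both terms under the root are nonnegative by (6), so $\|z^k\|_{\mathcal H}\le\sqrt2\,r_k$.

Now take $u=(1-1/t_k)x^{k-1}+x^*/t_k$. Then

$$
t_k(x^k-u)=z^k,\qquad t_k(y^k-u)=z^{k-1},\qquad t_k^2\big(F(u)-F^*\big)\le t_{k-1}^2\big(F(x^{k-1})-F^*\big).
$$

The second identity is Step 2, or $y^1=x^0$ when $k=1$. The inequality follows from the convexity of $F$ and $t_k^2-t_k=t_{k-1}^2$. Subtract $F^*$ from (7) and multiply by $t_k^2$ to obtain

$$
r_k^2\ \le\ t_{k-1}^2\big(F(x^{k-1})-F^*\big)+\tfrac12\|z^{k-1}\|_{\mathcal H}^2+t_k\langle\Delta^k,z^k\rangle .
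$$

The first two terms on the right sum to at most $r_{k-1}^2$, by (6) if $k\ge2$ and by definition if $k=1$. By Lemma 2.2, the last term is at most $\beta\epsilon_k\|z^k\|_{\mathcal H}/\sqrt2\le\beta\epsilon_kr_k$. Therefore

$$
r_k\,(r_k-\beta\epsilon_k)\le r_{k-1}^2 .
$$

The two factors on the left cannot both exceed $r_{k-1}$, so the smaller one satisfies $r_k-\beta\epsilon_k\le r_{k-1}$. Hence $r_k\le R_k$. Since $t_{k+1}\ge t_k+\frac12$, we also have $t_k\ge(k+1)/2$, and so

$$
m_k(x^k)-F^*\le\frac{R_k^2}{t_k^2}\le\frac{4R_k^2}{(k+1)^2}.\tag{8}
$$

This gives (4), because $F(x^k)\le m_k(x^k)$. If $\Sigma\preceq\mathcal H$, the last inequality of (3) shows that $\bar F(x_0^k,x^k)\le m_k(x^k)$, which gives (5). ∎

**Remark 1.** (a) The hypotheses of [14] imply ours. There, the minimizer in $x_0$ is assumed to exist, and $\Sigma$ and $\mathcal L$ are required to dominate the generalized Hessians of $\phi(x_0,\cdot)$ and $f$, respectively. Such operators are curvature bounds by Taylor's formula [5, Theorem 2.3]: if $\nabla\psi$ is locally Lipschitz, then
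$$\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle=\tfrac12\langle x-y,\mathcal W(x-y)\rangle$$
for some element $\mathcal W$ of the generalized Hessian of $\psi$ at a point of $[y,x]$. The formula applies to $f$ by Lemma 2.1, since a differentiable convex function with a curvature bound has a Lipschitz gradient [9, Theorem 2.1.5]. These two facts serve only to translate the hypotheses.

(b) Inequality (4) is (2) with the term $2\beta^2\sum_{j\le k}\epsilon_j^2$ deleted. For summable tolerances $R_k$ is bounded, and the rate is $O(1/k^2)$. We did not use uniqueness or local boundedness of the minimizer in $x_0$, joint continuity of $\nabla_x\phi$, or the condition $\hat\delta_1^k=0$, all of which are assumed in [14]. The case $s=1$ is allowed.

It remains to consider the bound for $\bar F$ when $\mathcal L$ is chosen so small that $\Sigma\not\preceq\mathcal H$. Since $\mathcal H\succ0$, there is always a $\kappa\ge1$ with $\Sigma\preceq\kappa\mathcal H$.

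**Proposition 3.2.** *(i) If $\Sigma\preceq\kappa\mathcal H$ with $\kappa\ge1$, then (5) holds with its right-hand side multiplied by $4\kappa-3$.*

*(ii) For every $\kappa>2$ there is an instance that satisfies $\Sigma\preceq\kappa\mathcal H$ and all hypotheses of [14, Theorem 3.1], and in which $\bar F(x_0^1,x^1)-F^*$ equals $\kappa-1$ times the right-hand side of (2) at $k=1$.*

*Proof.* (i) By (3), $\bar F(x_0^k,x^k)\le m_k(x^k)+\frac{\kappa-1}2\|x^k-y^k\|_{\mathcal H}^2$. Moreover $t_k\|x^k-y^k\|_{\mathcal H}=\|z^k-z^{k-1}\|_{\mathcal H}\le2\sqrt2\,R_k$. Now apply (8).

(ii) Take three scalar blocks, $\varphi=p=0$, and

$$
\phi(x_0,x)=\tfrac{\kappa-1}2(x_0-x_1)^2+\tfrac12(x_1^2+x_2^2).
$$

The unique minimizer in $x_0$ is $x_1$, and $f(x)=\frac12\|x\|^2$. So we may take $\Sigma=\operatorname{Diag}(\kappa,1)$ and $\mathcal L=\mathcal Q=\mathcal H=\mathcal I$. Start from $x^0=(1,0)$ with all $\epsilon_k=0$. Then $x_0^1=1$ and $x^1=x^*=0$. Thus $\bar F(x_0^1,x^1)-F^*=(\kappa-1)/2$, whereas the right-hand side of (2) is $\tau=1/2$. ∎

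## 4 The two variants of the inexact ABCD method for (D)

Theorem 3.1 does not depend on how $x^k$ is computed. In practice it is computed by one sGS cycle, as justified by the decomposition theorem of Li, Sun and Toh [7] (see also [14, Proposition 2.3]). For completeness we verify this, following [7].

**Proposition 4.1.** *Fix $k$ and omit the superscript $k$ from $y$, $\hat\delta$ and $\delta$. Let $p_1=p$ and $p_i=0$ for $i\ge2$. Compute in turn*

$$
\begin{aligned}
\hat x_i&=\operatorname*{argmin}_\xi\big\{h((y_{<i},\xi,\hat x_{>i}),y)-\langle\hat\delta_i,\xi\rangle\big\},&&i=s,\dots,2,\\
x_i^+&=\operatorname*{argmin}_\xi\big\{p_i(\xi)+h((x^+_{<i},\xi,\hat x_{>i}),y)-\langle\delta_i,\xi\rangle\big\},&&i=1,\dots,s.
\end{aligned}
$$

*Then $x^+=x^k$.*

*Proof.* Put $d=x^+-y$, and $\hat d_i=\hat x_i-y_i$ for $i\ge2$. For some $q=\nabla f(y)+(\gamma_1,0,\dots,0)$ with $\gamma_1\in\partial p(x_1^+)$, the optimality conditions of the two sweeps are

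$$
q+(\mathcal D+\mathcal U)\hat d=\hat\delta\quad(\text{rows }2,\dots,s),\qquad\quad q+(\mathcal D+\mathcal U^*)d+\mathcal U\hat d=\delta .
$$

None of these conditions involves $\hat d_1$, so we may choose $\hat d_1$ to make row 1 of the first system hold too. Subtracting gives $(\mathcal D+\mathcal U^*)d-\mathcal D\hat d=\delta-\hat\delta$. Multiply by $(\mathcal D+\mathcal U)\mathcal D^{-1}$ and add the first system. The result is $q+\mathcal Hd=\Delta(\hat\delta,\delta)$, which is the optimality condition that determines $x^k$. ∎

Assume that $(\mathbf D)$ is solvable and that $\mathcal A_E$ is surjective. Take $x_0=(Z,v)$ and $x=(S,y_I,y_E)$. The smooth part $\phi$ is quadratic and is strongly convex in $x_0$. So Assumption A holds with

$$
\|x\|_\Sigma^2=\|S+\mathcal A_I^*y_I+\mathcal A_E^*y_E\|^2+\|y_I\|^2 .
$$

Algorithm ABCD-1 of [14] is the case $s=3$ and $\mathcal Q=\Sigma$, with diagonal blocks $\mathcal I$, $\mathcal A_I\mathcal A_I^*+\mathcal I$ and $\mathcal A_E\mathcal A_E^*$. Algorithm ABCD-2 treats $x$ as one block, with $\mathcal Q=\Sigma+\operatorname{Diag}(0,0,\rho\mathcal I)\succ0$ for a small $\rho>0$.

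In both cases $\Sigma\preceq\mathcal H$, so (5) bounds the dual objective at the iterates actually computed. These two algorithms impose the tolerance on the residuals for $y_E$ and $y_I$ separately, so (5) applies with $\sqrt2\,\epsilon_j$ in place of $\epsilon_j$.

## 5 Conclusions

The complexity bound for the inexact ABCGD method follows from the two-sided model bound (6) and the one-step estimate $r_k\le r_{k-1}+\beta\epsilon_k$. This gives the bound of [14] for the reduced objective in full generality, without the sum of squared tolerances. It gives the same bound for the full objective whenever $\Sigma\preceq\mathcal H$. When only $\Sigma\preceq\kappa\mathcal H$ holds, an extra factor of order $\kappa$ is sufficient and, in general, necessary.
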